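# The Functional Graphical Lasso without Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional graphical lasso (fglasso) estimates the conditional dependence graph of $p$ random functions from a few principal component scores per function, and its existing theory requires the functions to be finite dimensional. We ask what happens when all $n-1$ sample scores are kept. Every sample canonical correlation between two nodes then equals one, and the correlation version of the criterion returns the empty or the complete graph whatever the data. We prove that the fglasso itself still recovers graphs of infinite dimensional Gaussian processes. When the regression operators are Hilbert–Schmidt, we identify an index such that selection is consistent if it is below one and inconsistent if it is above one. Edges whose precision block has infinite Frobenius norm contribute nothing to the index. If all edges are of this kind, no irrepresentable condition is needed, however strong the dependence. A non-asymptotic version covers $p\gg n$ and all truncation levels at once, assumes no eigenvalue gaps or decay rates, and attains the optimal threshold $(\log p/n)^{1/2}$ for bounded precision blocks. A further result covers non-compact regression operators under weak dependence.

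*Some key words:* Functional data; Graphical lasso; Irrepresentable condition; Principal component scores; Regression operator.

## 1 Introduction

A functional graphical model joins two of the Gaussian random functions $g_1,\dots,g_p$ by an edge when they are dependent given all the others. To estimate it from $n$ observations, Qiao, Guo and James (2019) replace each function by $M$ principal component scores and run a block version of the graphical lasso (Yuan and Lin, 2007; Kolar et al., 2014). Their consistency theorem for this *fglasso* needs finite dimensional functions, separated eigenvalues, an irrepresentable condition and $M=o(n^{1/6})$. They name finite dimensionality as the main limitation of their theory. They also discuss replacing covariances by correlations, because the inverse covariance operator is unbounded.

In this paper we ask whether the fglasso needs its truncation at all. Suppose that we take $M=n-1$, the largest possible value, and add no other regularization. The centred scores at any one node then span the whole centred sample space, so each function predicts every other function perfectly in the sample. For the correlation version this is fatal (Proposition 1). For the fglasso it is harmless, and the extra components can help.

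We prove three results. Theorem 1 gives graph recovery for infinite dimensional functions with $p\gg n$, under a sample size requirement that only becomes weaker as $M$ increases. Theorem 2 determines, apart from a boundary case, which fixed processes with Hilbert–Schmidt regression operators are recovered. The answer involves only the edges whose precision block has finite Frobenius norm. If there are none, the fglasso with $M=n-1$ and penalty $n^{-1/4}$ is consistent with no restriction on the strength of dependence, a phenomenon with no finite dimensional counterpart. Theorem 3 treats weakly dependent processes with non-compact regression operators, such as correlated Brownian motions.

Earlier work reached infinite dimensions by changing the method, and Zhao et al. (2022) describe the original approach as generally infeasible there. Zapata et al. (2022) assume partial separability. Zhao et al. (2024) use truncated nodewise regressions with Hilbert–Schmidt regression operators. Closest to our aim, Waghmare et al. (2025) give a truncation-free graphical lasso based on a regularized correlation operator. They assume incoherence, a regularity condition, and equivalence of the joint law to the product of its marginals. Li et al. (2026) use truncated score matching with a known reference measure, Hilbert–Schmidt interactions and an irrepresentable condition. Theorem 2 dispenses with incoherence for a class of strongly dependent processes, and Theorem 3 covers laws that the last three papers exclude. For the group lasso in regression, Bach (2008) obtained matching strict and weak conditions, including for Hilbert space groups whose coefficients have finite norm. Our proofs start from the primal-dual witness of Ravikumar et al. (2011), but cannot use the inverse Hessian, which is unbounded here.

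Section 2 describes the estimator, Section 3 states the theorems, and Section 4 discusses their limits. Appendix A contains an example and remarks. All proofs are in Appendix B.

## 2 Methodology

### 2.1 Functional Graphical Models

Let $V=\{1,\dots,p\}$, and let $g_1,\dots,g_p$ be jointly Gaussian with mean zero and covariance operators $K=(K_{jl})$. The eigenpairs of $K_{jj}$ are $(\lambda_{jk},\phi_{jk})$, with $\lambda_{j1}\ge\lambda_{j2}\ge\dots>0$. We regard $g_j$ as an element of the closed span $\mathbb H_j$ of these infinitely many eigenfunctions. With $C_{jl}=\mathrm{Cov}(g_j,g_l\mid g_k,\,k\ne j,l)$, the edge set is
$$E=\{(j,l):j\neq l,\ C_{jl}\ne0\}.$$
Let $d\ge1$ bound its degrees. Write $\bar E$ for $E$ together with the diagonal, and $E^c=V^2\setminus\bar E$.

We use $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. For a matrix of operators, put
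$$\|X\|_{\max}=\max_{j,l}\|X_{jl}\|_F,\qquad \|X\|_\infty=\max_j\sum_l\|X_{jl}\|,$$
so that $\|Y_1XY_2^*\|_{\max}\le\|Y_1\|_\infty\|X\|_{\max}\|Y_2\|_\infty$. The block diagonal part of $X$ is $\mathrm{dg}\,X$. Subscripts such as $X_{AA}$ and $X_{E^c}$ select blocks.

### 2.2 Functional Graphical Lasso with All Components

Let $\widehat K$ be the centred sample covariance operator of $n$ independent observations, with divisor $n$. Each $\widehat K_{jj}$ has rank $n-1$ almost surely. For $1\le M\le n-1$, let $\Pi_j$ project onto its first $M$ eigenfunctions, and put $\Pi=\mathrm{diag}(\Pi_j)$. In these bases $S=\Pi\widehat K\Pi$ is the sample covariance matrix of the estimated scores. The fglasso is
$$\widehat\Theta=\underset{\Theta\succ0}{\mathrm{argmax}}\Big\{\log\det\Theta-\mathrm{trace}(S\Theta)-\gamma\sum_{j\ne l}\|\Theta_{jl}\|_F\Big\},\tag{1}$$
with edge set $\widehat E=\{(j,l):j\ne l,\ \widehat\Theta_{jl}\ne0\}$. The correlation version, equation (24) of Qiao et al. (2019), replaces $S$ by the sample correlation matrix of the scores.

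**Proposition 1** *Let $\gamma>0$. Almost surely,*

*(i) problem (1) has a unique solution for every $M\le n-1$;*

*(ii) for $M=n-1$, the correlation version returns the empty graph if $\gamma\ge(n-1)^{1/2}$ and the complete graph otherwise.*

Part (i) is standard. Part (ii) shows that any success of (1) at $M=n-1$ must come from penalizing on the covariance scale.

## 3 Theoretical Properties

Since $K^{-1}$ is unbounded, we state our conditions through regression operators.

**Condition 1** *For each $j$, (i) $\mathrm{trace}(K_{jj})\le1$; (ii) $\mathrm E(g_j\mid g_l,\,l\ne j)=\sum_{l\ne j}B_{jl}g_l$ with bounded operators $B_{jl}$; (iii) the residual covariance $\Lambda_j$ is injective on $\mathbb H_j$.*

Part (i) fixes the units. Put $B_{jj}=0$ and $\Lambda=\mathrm{diag}(\Lambda_j)$. On matrices with Hilbert–Schmidt blocks define $\mathcal MX=(I-B)X(I-B)^*$. Let $\mathcal M_0$ be the map $X\mapsto(\mathcal MX)_{E^c}$ on matrices supported on $E^c$.

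**Condition 2** *There are a constant $\kappa\ge1$ and a nondecreasing function $\omega>0$ with $\omega(0+)=0$ such that*

*(i) $\|B\|_{\max}\le\kappa$, and $J^A=(I-B_{AA})^{-1}$ satisfies $\|J^A\|_\infty\le\kappa$ for all $A\subset V$;*

*(ii) $\mathcal M_0$ is invertible, with $\|\mathcal M_0^{-1}X\|_{\max}\le\kappa\|X\|_{\max}$;*

*(iii) $\max(\|B_{jl}Q\|_F,\|QB_{lj}\|_F)\le\omega(t)$ for every orthogonal projection $Q$ on $\mathbb H_l$ with $\|\Lambda_lQ\|\le t$.*

Beyond the Hilbert–Schmidt property, Condition 2 only names the constants that must be controlled as $p$ grows.

**Proposition 2** *Every process that satisfies Condition 1 with Hilbert–Schmidt $B_{jl}$ satisfies Condition 2 for some $\kappa$ and $\omega$.*

In finite dimensions the off-diagonal precision blocks are $-\Lambda_j^{-1}B_{jl}$. We therefore define
$$\theta_{jl}(u)=\|(\Lambda_j+u)^{-1}B_{jl}\|_F,\qquad\theta(u)=\max_{j,l}\theta_{jl}(u)\qquad(u>0).$$
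Call an edge *smooth* if $\theta_{jl}(0+)<\infty$, and *rough* otherwise. An edge is smooth exactly when $B_{jl}=-\Lambda_jT_{jl}$ for a Hilbert–Schmidt precision block $T_{jl}$. By Lemma 1 this property is symmetric, with $T_{lj}=T_{jl}^*$. Splitting the spectrum of $\Lambda_j$ at $u^{1/2}$ shows that
$$u\,\theta(u)\le\omega(u^{1/2})+\kappa u^{1/2}.\tag{2}$$

For $Z$ supported on $\bar E$, let $\mathcal AZ=-\mathcal M_0^{-1}(\mathcal MZ)_{E^c}$. This is the operator form of the usual irrepresentability matrix; see Appendix A.2.

**Condition 3** *$E$ is the disjoint union of two symmetric sets $E_0$ and $E_1$, either of which may be empty, such that*

*(i) $\theta_{jl}(u)\ge1/\omega(u)$ for all $(j,l)\in E_1$ and $0<u\le1$;*

*(ii) for some $\eta\in(0,1]$, $\|\mathcal AZ\|_{\max}\le(1-\eta)\|Z\|_{\max}$ for all self-adjoint $Z$ supported on $E_0$.*

Thus irrepresentability is required only on the edges that are not uniformly rough. Fix $\alpha\in(0,1)$ with $n\ge144\log(2p^2/\alpha)$, and put
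$$t_M=\max_j\Big(\sum_{k>M}\lambda_{jk}^2\Big)^{1/2},\qquad\epsilon_M=\Big\{\frac{\log(2p^2/\alpha)}n\Big\}^{1/2}+t_M.$$

**Theorem 1** *Suppose that Conditions 1–3 hold. There are $c_1,c_2>0$, depending only on $d,\kappa,\omega,\eta$, such that the following holds with probability at least $1-\alpha$. For all $M\le n-1$ and all $\gamma$ with*
$$\gamma\le c_1,\qquad\epsilon_M\{1+\theta(\gamma)\}\le c_1\gamma,\tag{3}$$
*we have $\{(j,l)\in E:\|C_{jl}\|_F>c_2\gamma\}\subset\widehat E\subset E$.*

No term in (3) increases with $M$. Condition 1 gives $t_{n-1}\le n^{-1/2}$, so $\epsilon_{n-1}\asymp(\log p/n)^{1/2}$ for $\alpha=1/p$. Since $\theta(\gamma)\le\kappa/\gamma$, the choice $M=n-1$, $\gamma\asymp(\log p/n)^{1/4}$ satisfies (3) once $n\gtrsim\log p$. If the precision blocks are bounded in Frobenius norm, we may take $\gamma\asymp(\log p/n)^{1/2}$. Then $\widehat E=E$ as soon as
$$n\gtrsim\frac{\log p}{\min_{(j,l)\in E}\|C_{jl}\|_F^2}.\tag{4}$$
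This is the scalar rate, and no estimator can improve on it (Appendix A.2).

For a fixed process we can say exactly which quantity matters. Define $U_{jl}=T_{jl}/\|T_{jl}\|_F$ on smooth edges and $U_{jl}=0$ elsewhere, and let
$$\iota=\|\mathcal AU\|_{\max}.$$

**Theorem 2** *Fix a process that satisfies Condition 1 with Hilbert–Schmidt $B_{jl}$. Let $M=M_n\le n-1$ and $\gamma=\gamma_n\to0$ satisfy $(n^{-1/2}+t_M)\{1+\theta(\gamma)\}/\gamma\to0$. This always holds for $M=n-1$ and $\gamma=n^{-1/4}$.*

*(i) If $\iota<1$, then $P(\widehat E=E)\to1$.*

*(ii) If $\iota>1$, then $P(\widehat E\subset E)\to0$.*

*(iii) In particular, if every edge is rough, then $P(\widehat E=E)\to1$ with no further condition.*

Part (iii) has a simple explanation. The penalty moves the fitted cross covariance on each selected edge by exactly $\gamma$, in the direction of the fitted precision block. False edges appear when the regression operators carry this bias to other pairs. On a rough edge the direction escapes to ever higher components, where compact regression operators are small. Truncating at a fixed $M$ forces the bias back onto the leading components.

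Our last result drops compactness. Let $|Y_{jl}|$ be the infinite matrix with entries $|\langle\phi_{jk},Y_{jl}\phi_{lm}\rangle|$, and put $\|Y\|_{\rm a}=\max_j\sum_l\big\||Y_{jl}|\big\|$. Also put
$$\psi(\tau)=\max_j\Big\{\sum_k\min(\lambda_{jk}^2,\tau)\Big\}^{1/2}\le\tau^{1/4}.$$

**Condition 4** $\|B\|_{\rm a}\le1/10$.

**Theorem 3** *Suppose that Conditions 1 and 4 hold. There is an absolute constant $c_3$ such that, with probability at least $1-\alpha$, for all $M\le n-1$ and all $\gamma\ge c_3\{\epsilon_M+\psi(d\epsilon_M)\}$,*
$$\{(j,l)\in E:\|C_{jl}\|_F>2\gamma\}\subset\widehat E\subset E.$$

For Brownian motions with covariance $\Omega^{-1}\min(s,t)$ we have $B_{jl}=-(\Omega_{jl}/\Omega_{jj})I$, and Condition 4 is a diagonal dominance condition on $\Omega$. Unless $\Omega$ is diagonal, this law is singular with respect to the product of its marginals. Condition 4 does not require separability or partial separability.

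## 4 Discussion

We close with three limitations. First, we do not track the dependence on $d$ in Theorem 1, and we claim optimality only for (4). The slower rates for rough edges and in Theorem 3 may be improvable. Second, Theorem 2 leaves open the case $\iota=1$ and penalties outside the stated range. Third, we assume bounded regression operators and fully observed curves. Waghmare et al. (2025) do not assume the former. They and Li et al. (2026) also measure edge strength in other norms, so our results do not contain theirs.

## A Appendix

### A.1 Example

Let $\Omega$ be any positive definite $p\times p$ matrix with unit diagonal. Put $g_j=\sum_k\xi_{jk}\phi_k$ for an orthonormal sequence $(\phi_k)$. Let the Gaussian vectors $(\xi_{1k},\dots,\xi_{pk})$ be independent, with precision matrices
$$s^{-1}k^\beta\{I+k^{-a}(\Omega-I)\},$$
where $\beta>1$, $a>1/2$ and $s$ is small enough for Condition 1(i). Then $\Lambda_j=\mathrm{diag}(sk^{-\beta})$ and $B_{jl}=-\Omega_{jl}\,\mathrm{diag}(k^{-a})$. All edges are rough when $a\le\beta+1/2$. In that range Theorem 2 gives consistency for every $\Omega$.

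Now take the chain with $p=3$, $\Omega_{12}=\Omega_{23}=-0.6$ and $\Omega_{13}=0$. For $Z$ supported on $E$,
$$(\mathcal AZ)_{13}=B_{12}Z_{23}+Z_{12}B_{32}^*.$$
The first scores alone have index $1.2$, so they violate the scalar irrepresentable condition. The full process has $\iota=0$ for $a\le\beta+1/2$, and otherwise
$$\iota=1.2\Big(\sum_kk^{2\beta-4a}\Big/\sum_kk^{2\beta-2a}\Big)^{1/2},$$
which tends to $1.2$ as $a\to\infty$. Both alternatives of Theorem 2 therefore occur.

### A.2 Further Remarks on the Conditions

*Remark on Condition 3.* In finite dimensions $\mathcal MX=\Lambda K^{-1}XK^{-1}\Lambda$. Hence $(\mathcal MX)_{E^c}=0$ exactly when $X=KHK$ with $H$ supported on $\bar E$, and $\mathcal A=\Gamma_{E^c\bar E}\Gamma_{\bar E\bar E}^{-1}$ for $\Gamma=K\otimes K$. Condition 5 of Qiao et al. (2019) bounds the row sums of the Frobenius norms of its blocks, which implies Condition 3(ii). On a chain of three $M$-dimensional functions it forces $M^{1/2}(\|B_{12}\|_F+\|B_{32}\|_F)<1$. For Condition 3(ii), $\|B_{12}\|+\|B_{32}\|<1$ is enough.

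*Remark on (4).* The scalar lower bound argument (Wang et al., 2010) applies. Take $p$ independent copies of one process, and give the first scores of one unknown pair correlation $\varrho\le1/2$. These laws satisfy Conditions 1–3 with common constants and bounded precision blocks, and their edge has $\|C_{jl}\|_F\asymp\varrho$. Each sample law is within Kullback–Leibler divergence $n\varrho^2$ of the independent one. By Fano's inequality, finding the pair requires $n\varrho^2\gtrsim\log p$.

## B Proofs of Technical Details

### B.1 Notation and a Basic Identity

An *input* is an operator $S=\Pi S\Pi\succeq0$ whose diagonal blocks are positive definite on the ranges of the $\Pi_j$. Operators on the range of $\Pi$ are inverted there and extended by zero. The *restricted solution* $\widetilde\Theta$ maximizes (1) subject to $\Theta_{E^c}=0$. Put
$$\widetilde W=\widetilde\Theta^{-1},\quad\widetilde\Lambda=(\mathrm{dg}\,\widetilde\Theta)^{-1},\quad\widetilde T=\widetilde\Theta-\mathrm{dg}\,\widetilde\Theta,\quad\widetilde B=-\widetilde\Lambda\widetilde T,$$
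and let $X=\widetilde W-K$ and $N=S-K$. The optimality conditions are
$$X_{\bar E}=N_{\bar E}+\gamma Z,\tag{B.1}$$
where $Z$ is self-adjoint and supported on $E$, $\|Z\|_{\max}\le1$, and $Z_{jl}=\widetilde T_{jl}/\|\widetilde T_{jl}\|_F$ whenever $\widetilde T_{jl}\ne0$. By uniqueness and the optimality conditions for (1),
$$\widehat E\subset E\iff\widehat\Theta=\widetilde\Theta\iff\|(X-N)_{E^c}\|_{\max}\le\gamma.\tag{B.2}$$
Lemma 1 gives $(I-B)K=\Lambda$, and by construction $\widetilde W(I-\widetilde B)^*=\widetilde\Lambda$. Hence
$$(I-B)X(I-\widetilde B)^*=\widetilde\Lambda-\Lambda-(B+\Lambda\widetilde T)\widetilde\Lambda.\tag{B.3}$$
The right side vanishes on $E^c$, and no unbounded operator appears.

Below, $C$ denotes a constant depending only on $d$ and $\kappa$, which may change from line to line.

### B.2 Proof of Proposition 1

(i) Choose $a\in(0,1)$ with $a\|S\|_{\max}\le\gamma$, and put $S_a=(1-a)S+a\,\mathrm{dg}\,S\succ0$. The criterion is at most $\log\det\Theta-\mathrm{trace}(S_a\Theta)$, so its upper level sets are compact. It is strictly concave, so the maximizer exists and is unique. The argument applies to the restricted problem and is locally uniform in $(S,\gamma)$. Thus $\widetilde\Theta$ is continuous in the input and in $\gamma>0$, and also at $\gamma=0$ when $S\succ0$.

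(ii) The centred and normalized score vectors at node $j$ form an $n\times(n-1)$ matrix $O_j$. Its columns are an orthonormal basis of the complement of the constant vector. The correlation blocks are $O_j^TO_l$. Conjugation by the orthogonal matrix $\mathrm{diag}(O_1^TO_j)$ preserves the criterion and the graph, and turns every block into $I_{n-1}$.

The problem is now invariant under permutations of the nodes, and so is its unique solution. The graph is therefore empty or complete. By the optimality conditions it is empty exactly when $\gamma\ge\|I_{n-1}\|_F$. The same conditions show that the inverse of the solution has unit diagonal, so imposing that constraint changes nothing.

### B.3 Proof of Proposition 2

By Lemma 1, the range of $I-B_{AA}$ contains the dense range of $\Lambda_A$. Since $B_{AA}$ is compact, $I-B_{AA}$ is invertible. This gives part (i) of Condition 2.

The operators $H\Lambda_l$ with $\|H\|_F<\infty$ are dense among the Hilbert–Schmidt operators, and $\|B_{jl}Q\|_F\le\|B_{jl}-H\Lambda_l\|_F+t\|H\|_F$. The same holds for $B_{lj}^*$, which gives part (iii).

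For part (ii), define $\mathcal M_1Y=\{(I-B)Y\}_{E^c}$ and $\mathcal M_2Y=\{Y(I-B)^*\}_{E^c}$ for $Y$ supported on $E^c$. These act on columns and rows through principal submatrices of $I-B$, so they are invertible. The difference
$$(\mathcal M_0-\mathcal M_1\mathcal M_2)Y=\{B(YB^*)_{\bar E}\}_{E^c}$$
multiplies blocks of $Y$ by compact operators on both sides, so it is compact. Thus $\mathcal M_0$ is Fredholm of index zero.

If $\mathcal M_0^*Y=0$, pairing with $\Lambda Y\Lambda$ gives $\langle Y,PYP\rangle=0$ for $P=(I-B)\Lambda$. This operator is positive semidefinite and injective, so $Y=0$. Hence $\mathcal M_0$ is invertible.

### B.4 Proof of Theorem 1

Work on the event of Lemma 2. Given $\zeta\in(0,1)$, Lemma 5 applies if $c_1$ is small enough, so (B.7) and (B.11) hold.

Let $Z'$ be self-adjoint and supported on $E$, with $\|Z'\|_{\max}\le1$. Then $(\mathcal MZ')_{E^c}=(BZ'B^*-BZ'-Z'B^*)_{E^c}$. Split each product $B_{kj}Z'_{jl}$ by the spectral projection of $\Lambda_j$ on $[0,u]$. For every $u>0$ this gives
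$$\|\mathcal AZ'\|_{\max}\le C\|BZ'\|_{\max}\le C\{\omega(u)+u^{-1}\|\Lambda Z'\|_{\max}\}.\tag{B.4}$$
By (B.11), $\|\widetilde T_{jl}\|_F\ge\|(\Lambda_j+\zeta)^{-1}\Lambda_j\widetilde T_{jl}\|_F\ge\theta_{jl}(\zeta)-1$. Whenever the last quantity is positive,
$$\|\Lambda_jZ_{jl}\|_F\le\frac{\kappa+1}{\theta_{jl}(\zeta)-1}.\tag{B.5}$$
Choose first $u$ and then $\zeta\le\eta/2$ small. Condition 3(i), (B.4) and (B.5) give $\|\mathcal AZ_{E_1}\|_{\max}\le\eta/2$. With Condition 3(ii) and (B.11), we obtain $\|(X-N)_{E^c}\|_{\max}\le\gamma$. By (B.2), $\widehat E\subset E$ and $\widehat\Theta=\widetilde\Theta$.

If $(j,l)\in E$ and $\widetilde T_{jl}=0$, then (B.7) gives $\|B_{jl}\widetilde\Lambda_l\|_F\le C\gamma$, and hence $\|B_{jl}\Lambda_l\|_F\le C\gamma$. Lemma 1 yields $\|C_{jl}\|_F\le C\gamma$, which completes the proof.

### B.5 Proof of Theorem 2

Condition 2 holds by Proposition 2, and the claim about $\gamma=n^{-1/4}$ follows from (2). Apply Lemma 2 with $\alpha\to0$ slowly enough. On events of probability tending to one, $\|N\|_{\max}=o(\gamma)$ and Lemma 5 applies with $\zeta=\zeta_n\to0$. We argue along an arbitrary sequence of samples in these events.

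By (B.4) and (B.5), the rough edges contribute $o(1)$ to $\mathcal AZ$.

For a smooth edge put $\Delta=\widetilde T_{jl}-T_{jl}$. By (B.11), both $\|\Lambda_j\Delta\|_F$ and $\|\Delta\Lambda_l\|_F$ are at most $\zeta$. From (B.1), (B.3), (B.7) and $\widetilde B\to B$,
$$\gamma Z_{jl}+\Lambda_j\Delta\widetilde\Lambda_l=(BX+XB^*-BXB^*)_{jl}+o(\gamma).$$
Pair this with $\Delta$, and note that $\langle\Delta,\Lambda_j\Delta\widetilde\Lambda_l\rangle\ge0$. Splitting spectra at $\zeta^{1/2}$ bounds both $\|B_{jk}^*\Delta\|_F$ and $\|\Delta B_{lk}\|_F$ by $\omega(\zeta^{1/2})\|\Delta\|_F+\kappa\zeta^{1/2}$. Since $\|X\|_{\max}\le C\gamma$,
$$\|\widetilde T_{jl}\|_F-\|T_{jl}\|_F\le\langle\Delta,Z_{jl}\rangle\le o(1)(1+\|\Delta\|_F).$$
So $\Delta$ is bounded and $\limsup\|\widetilde T_{jl}\|_F\le\|T_{jl}\|_F$. As $\Lambda_j\Delta\to0$ and $\Lambda_j$ is injective, $\Delta\to0$ weakly. Together these facts give $\|\Delta\|_F\to0$, and hence $Z_{jl}\to U_{jl}$.

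It follows from (B.11) that $\gamma^{-1}\|(X-N)_{E^c}\|_{\max}\to\iota$. Part (ii) now follows from (B.2). Part (i) follows from (B.2) and the last paragraph of Section B.4, since $\gamma\to0$. In part (iii), $U=0$.

### B.6 Proof of Theorem 3

The norm $\|\cdot\|_{\rm a}$ is submultiplicative and is monotone in the absolute values of the entries. It satisfies $\|Y\|_\infty\le\|Y\|_{\rm a}\le\max_j\sum_l\|Y_{jl}\|_F$.

On the event of Lemma 2, $\|N\|_{\max}\le\epsilon$, where $\epsilon$ is an absolute multiple of $\epsilon_M$. Put $\tau_0=2000d\epsilon$. Since $\psi(a\tau)\le a^{1/2}\psi(\tau)$ for $a\ge1$, it suffices to treat $\gamma\ge\max\{20\epsilon,\psi(\tau_0)\}$. If such a $\gamma$ is at least $2$, then $\|S\|_{\max}\le\gamma$ and $\widetilde T=0$. In Steps 1–3 we assume $\|\widetilde B\|_{\rm a}\le1/5$.

*Step 1.* Put $R=(I-B)X(I-\widetilde B)^*-X$, so that $\|R\|_{\max}\le0.32\|X\|_{\max}$. On $E^c$ we have $X=-R$. Hence $\|X\|_{\max}$ is attained on $\bar E$ and is at most $1.05\gamma$, and $\|R+N\|_{\max}\le0.4\gamma$. By (B.1) and (B.3), each of
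$$(X-N)_{E^c},\qquad\widetilde\Lambda-\Lambda,\qquad\gamma Z+(B+\Lambda\widetilde T)\widetilde\Lambda\tag{B.6}$$
has norm $\|\cdot\|_{\max}$ at most $0.4\gamma$.

*Step 2.* Suppose that $\widetilde T_{jl}\ne0$, and put $\tau=\gamma/\|\widetilde T_{jl}\|_F$. We show that $\tau>\tau_0$. Let $P$ be the spectral projection of $\Lambda_j$ on $(\tau_0^{1/2},\infty)$, and let $H=\Lambda_j^{-1}PB_{jl}$. Since $\Lambda_j\preceq K_{jj}$, both $\tau_0\|H\|_F$ and $\|(I-P)\Lambda_jB_{lj}^*\|_F$ are at most $0.1\psi(\tau_0)$.

Let $\mathcal G$ be the positive semidefinite map $Y\mapsto\Lambda_jY\widetilde\Lambda_l$. Then
$$B_{jl}\widetilde\Lambda_l=\mathcal GH+(I-P)\Lambda_jB_{lj}^*+(I-P)B_{jl}(\widetilde\Lambda_l-\Lambda_l),$$
so (B.6) gives $\|(\tau+\mathcal G)\widetilde T_{jl}+\mathcal GH\|_F\le0.44\gamma+0.1\psi(\tau_0)$. Applying the contraction $\tau(\tau+\mathcal G)^{-1}$ yields
$$\gamma\le0.44\gamma+0.1\psi(\tau_0)+\tau\|H\|_F.$$
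If $\tau\le\tau_0$, the right side is at most $0.64\gamma$, a contradiction.

*Step 3.* We may assume $\gamma\le2$. Put $D=\mathrm{dg}\,K$, $\widehat D=\mathrm{dg}\,S$, $J=(I-B)^{-1}$, $L=\mathrm{dg}\,J$ and $G=JL^{-1}$. Define $\widetilde J,\widetilde L,\widetilde G$ in the same way from $\widetilde B$. Then
$$K=GD,\qquad\widetilde W=\widetilde G\widehat D,\qquad\widehat D\widetilde T=-\widetilde L\widetilde B.$$
Neumann series give $\|G-I\|_{\rm a}\le10/89$ and $\|\widetilde G-I\|_{\rm a}<1$. They also bound both $\|\widetilde L-I\|_{\rm a}$ and $\|\widetilde J-\widetilde L-\widetilde B\|_{\rm a}$ by $1/20$.

Let $F=\widetilde G-G+D\widetilde T$. On a block with $\widetilde T_{jl}\ne0$, (B.1) reads
$$\tau\widetilde T_{jl}+K_{jj}\widetilde T_{jl}K_{ll}=F_{jl}K_{ll}+N',\qquad N'=\widetilde G_{jl}N_{ll}-N_{jl}.$$
Solving entry by entry in the eigenbases gives $|K_{jj}\widetilde T_{jl}|\le|F_{jl}|+|N'|/\tau_0$. As $\|N'\|_F\le2\epsilon$, we get $\|D\widetilde T\|_{\rm a}\le\|F\|_{\rm a}+0.001$. Step 2 also gives $\|(D-\widehat D)\widetilde T\|_{\rm a}\le d\epsilon\gamma/\tau_0\le0.001$. Finally,
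$$F=(\widetilde J-\widetilde L-\widetilde B)\widetilde L^{-1}+\widetilde B(\widetilde L^{-1}-I)+(I-\widetilde L)\widetilde B-(G-I)+(D-\widehat D)\widetilde T.$$
Therefore
$$0.95\|\widetilde B\|_{\rm a}\le\|\widehat D\widetilde T\|_{\rm a}\le\tfrac1{19}+\tfrac1{95}+\tfrac1{100}+\tfrac{10}{89}+0.003<0.189,$$
and $\|\widetilde B\|_{\rm a}<0.199$.

*Step 4.* For large penalties $\widetilde B=0$. By continuity and Step 3, $\|\widetilde B\|_{\rm a}$ cannot reach $1/5$ as the penalty decreases to $\gamma$. So Step 1 applies, and $\widehat E\subset E$ by (B.2). If $\widetilde T_{jl}=0$, then (B.6) gives $\|B_{jl}\Lambda_l\|_F\le1.44\gamma$. Since $\|J^A\|_\infty\le10/9$, Lemma 1 gives $\|C_{jl}\|_F\le1.6\gamma$.

### B.7 Lemma 1 and its Proof

**Lemma 1** *Under Condition 1, $(I-B_{AA})\mathrm{Cov}(g_A\mid g_{V\setminus A})=\Lambda_A$ for every $A\subset V$. In particular,*
$$(I-B)K=\Lambda,\qquad(I-B)\Lambda=(I-B)K(I-B)^*\succeq0,\qquad B\Lambda=\Lambda B^*.$$
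*Moreover, $E=\{(j,l):B_{jl}\ne0\}$, and $\|C_{jl}\|_F\le\|J^{\{j,l\}}\|_\infty\|B_{jl}\Lambda_l\|_F$ when this inverse exists.*

**Proof.** The residual $e_j=g_j-\sum_lB_{jl}g_l$ is independent of $\{g_l:l\ne j\}$. Hence $e_A=(I-B_{AA})\{g_A-\mathrm E(g_A\mid g_{V\setminus A})\}$ and $\mathrm{Cov}(e_A,g_A)=\Lambda_A$. This proves the identities.

Take $A=\{j,l\}$, and let $\Sigma_{ll}$ be the $(l,l)$ block of the conditional covariance. Then $C_{jl}=B_{jl}\Sigma_{ll}$ and $\Sigma_{ll}=\Lambda_l+B_{lj}C_{jl}$. As $\Lambda_l$ has dense range, $C_{jl}=0$ exactly when $B_{jl}=0$. Finally, $C_{jl}=J^A_{jl}\Lambda_l=J^A_{jj}B_{jl}\Lambda_l$.

### B.8 Lemma 2 and its Proof

**Lemma 2** *Suppose that Condition 1 holds, and that $h\ge1$ bounds $\|J^{V\setminus\{l\}}\|_\infty\|B\|_\infty$ for all $l$. With probability at least $1-\alpha$, $\|\Pi\widehat K\Pi-K\|_{\max}\le65h\epsilon_M$ for every $M\le n-1$.*

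**Proof.** We use Bernstein's inequality in Hilbert space (Bosq, 2000, Theorem 2.5). If $m$ independent centred elements satisfy $\mathrm E\|\xi_i\|^k\le\frac12k!L_1L_2^{k-2}$ for all $k\ge2$, then their mean has norm at least $\delta$ with probability at most $2\exp\{-m\delta^2/(2L_1+2L_2\delta)\}$.

Here $n\widehat K$ has the law of a sum of $n-1$ independent copies of $g\otimes g$. Jensen's inequality gives $\mathrm E\|g_j\|^{2k}\le2^kk!$. Hence $\mathrm E\|g_j\otimes g_l-K_{jl}\|_F^k\le4^kk!$, and we may take $L_1=32$ and $L_2=4$. By a union bound, with probability at least $1-\alpha$,
$$\|\widehat K-K\|_{\max}\le\delta_0:=13\{\log(2p^2/\alpha)/n\}^{1/2}.$$

The Eckart–Young theorem gives $\|\widehat K_{ll}(I-\Pi_l)\|_F\le\delta_0+t_M$. For $A=V\setminus\{l\}$, Lemma 1 gives $K_{Al}=J^AB_{Al}K_{ll}$. Thus $\|K_{jl}(I-\Pi_l)\|_F\le h(2\delta_0+t_M)$ for all $j,l$. It follows that $\|\Pi\widehat K\Pi-K\|_{\max}\le\delta_0+2h(2\delta_0+t_M)$.

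### B.9 Lemma 3 and its Proof

The next two lemmas are also applied to a finite rank model. Call $(K,B,\Lambda)$ a *reference triple* if $K\succeq0$, $\Lambda\succeq0$ is block diagonal with $\|\Lambda\|\le1$, both are trace class, $B$ is supported on $E$, $(I-B)K=\Lambda$, and Condition 2(i)–(ii) holds with $2\kappa$ in place of $\kappa$.

The displayed identities of Lemma 1 and (B.3) hold for any such triple. The operator $K^A=J^A\Lambda_A$ is positive semidefinite, because it equals $J^A\{(I-B)\Lambda\}_{AA}(J^A)^*$. The following bound is uniform in the weights, in the spirit of Stewart's (1989) bound for scaled projections.

**Lemma 3** *Let $\mathcal N\subset A$ with $|\mathcal N|\le d$, and let $\sigma_j>0$ be arbitrary. If a vector $u$ supported on $\mathcal N$ satisfies $\sigma_ju_j+(K^Au)_j=f_j$ for $j\in\mathcal N$, then $\max_j\|\Lambda_ju_j\|\le C\max_j\|f_j\|$.*

**Proof.** Put $y=K^Au$. Since $(I-B_{AA})y=\Lambda_Au$, it suffices to bound $\max_{j\in A}\|y_j\|$. We use induction on $|\mathcal N|$, the empty case being trivial.

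The system has a unique solution, so by linearity we may assume that $f$ is supported at one node $k$. Pairing with $u$ gives $\sigma_k\|u_k\|^2\le\langle u_k,f_k\rangle$. Hence $\|y_k\|=\|f_k-\sigma_ku_k\|\le2\|f_k\|$.

With $A'=A\setminus\{k\}$, we have $y_{A'}=K^{A'}u_{A'}+z$, where $z=J^{A'}B_{A'k}y_k$ satisfies $\max_j\|z_j\|\le C\|f_k\|$. So $u_{A'}$ solves the system for $(A',\mathcal N\setminus\{k\})$ with right side $-z$, and the induction hypothesis applies.

### B.10 Lemma 4 and its Proof

**Lemma 4** *Take a reference triple, and define $X,N,\theta,\mathcal A$ from it. Let $0<t\le1$, and suppose that $\max(\|B_{jl}Q\|_F,\|QB_{lj}\|_F)\le w$ for every orthogonal projection $Q$ with $\|\Lambda_lQ\|\le2t$. Let $\|N\|_{\max}\le\epsilon$ and $\gamma>0$, and put*
$$\rho=\|\widetilde B-B\|_{\max},\qquad\nu=w+\gamma/t+(\epsilon/\gamma)\{\theta(\gamma)+1/t\}.$$
*There is $r\in(0,1)$, depending only on $d$ and $\kappa$, such that $\max(\rho,\nu)\le r$ implies*
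$$\begin{gathered}\|X\|_{\max}+\|\widetilde\Lambda-\Lambda\|_{\max}+\|(B+\Lambda\widetilde T)\widetilde\Lambda\|_{\max}\le C\gamma,\\ \|(X-N)_{E^c}-\gamma\mathcal AZ\|_{\max}\le C(\rho\gamma+\epsilon),\end{gathered}\tag{B.7}$$
*and*
$$\rho+\|B+\Lambda\widetilde T\|_{\max}\le C\nu.\tag{B.8}$$

**Proof.** *Step 1.* By (B.3), $(\mathcal MX)_{E^c}=\{(I-B)X(\widetilde B-B)^*\}_{E^c}$. Hence
$$\|X_{E^c}-\mathcal AX_{\bar E}\|_{\max}\le C\rho\|X\|_{\max}.$$
For small $r$, (B.1) and $\epsilon\le\gamma$ give $\|X\|_{\max}\le C\gamma$. The rest of (B.7) follows from this display and (B.3).

*Step 2.* Put $m=\gamma\|\widetilde T\|_{\max}$. Fix $l$, and let $A=V\setminus\{l\}$ and $v=\widetilde T_{Al}$. Let $Q$ be the spectral projection of $\widetilde\Lambda_l$ on $[0,t]$. By (B.7), $\|\Lambda_lQ\|\le2t$ if $r$ is small.

Take the rows $A$ of column $l$ in (B.3), use $(I-\widetilde B)^*=I+\widetilde T\widetilde\Lambda$, and multiply by $J^A$. With (B.1), for each neighbour $j$ of $l$ we obtain
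$$\gamma Z_{jl}+(K^Av)_j\widetilde\Lambda_l=-\{J^A(B_{Al}+F)\}_j\widetilde\Lambda_l+N'_j.\tag{B.9}$$
Here $F=\{(I-B)X\widetilde T\}_{Al}$ and $N'=J^AB_{Al}N_{ll}-N_{Al}$, so $\|F\|_{\max}\le Cm$ and $\|N'\|_{\max}\le C\epsilon$.

*Step 3.* We bound $m$. Put $\chi=\gamma\theta(\gamma)$. Splitting the spectrum of each $\Lambda_j$ at $t$ gives $\chi\le w+C\gamma/t$. Let $H=(\Lambda_A+\gamma)^{-1}B_{Al}$. Then $J^AB_{Al}=K^AH+\gamma J^AH$, and (B.9) becomes
$$\gamma Z_{jl}+\{K^A(v+H)\}_j\widetilde\Lambda_l=-\{J^A(\gamma H+F)\}_j\widetilde\Lambda_l+N'_j.$$
Pair this with $(v_j+H_j)Q$ and sum over the neighbours of $l$, on which $v+H$ is supported. The second term contributes $\mathrm{trace}\{(v+H)^*K^A(v+H)\widetilde\Lambda_lQ\}\ge0$. Hence
$$\gamma\sum_j\langle v_jQ,Z_{jl}\rangle\le d\chi+C(\chi+m)\Big\{\max_j\|(v_j+H_j)\widetilde\Lambda_lQ\|_F+\epsilon/\gamma\Big\}.$$

Now $v_j\widetilde\Lambda_l=-\widetilde B_{lj}^*$, so $\|v_j\widetilde\Lambda_lQ\|_F\le\rho+w$. Also $H_j\Lambda_l=(\Lambda_j+\gamma)^{-1}\Lambda_jB_{lj}^*$, so (B.7) gives $\|H_j\widetilde\Lambda_lQ\|_F\le w+C\chi$. The expression in braces is therefore at most $Cr$. On the left side,
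$$\langle v_jQ,Z_{jl}\rangle\ge\|v_j\|_F-\|v_j(I-Q)\|_F\ge\|v_j\|_F-\|\widetilde B_{lj}\|_F/t.$$
Maximizing over $l$ gives $m\le C(\chi+\gamma/t)+Crm$. For small $r$,
$$m\le C\gamma\{\theta(\gamma)+1/t\},\qquad\text{and so}\qquad m+\epsilon m/\gamma^2\le C\nu.\tag{B.10}$$

*Step 4.* Let $\mathcal N=\{j:v_j\ne0\}$. For $j\in\mathcal N$ put $\tau_j=\gamma/\|v_j\|_F\ge\gamma^2/m$. Put $f=-J^A(B_{Al}+F)$, so that $\|f_jQ\|_F\le C(w+m)$. Apply (B.9) to a unit eigenvector $\phi$ of $\widetilde\Lambda_l$ with eigenvalue $\mu\in(0,t]$:
$$\tau_jv_j\phi+\mu(K^Av\phi)_j=\mu f_j\phi+N'_j\phi\qquad(j\in\mathcal N).$$
Split the solution $v\phi$ according to the two terms on the right. Lemma 3, with $\sigma_j=\tau_j/\mu$, handles the first. For the second, the operator on the left is bounded below by $\min_j\tau_j$. Thus
$$\|\Lambda_jv_j\phi\|\le C\sum_{k\in\mathcal N}\big(\|f_k\phi\|+m\gamma^{-2}\|N'_k\phi\|\big).$$
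Square and sum over an orthonormal set of such eigenvectors spanning their eigenspaces. Since $v$ vanishes on the kernel of $\widetilde\Lambda_l$, (B.10) gives $\|\Lambda_jv_jQ\|_F\le C\nu$.

We also have $\|B_{jl}Q\|_F\le w$, and (B.7) gives $\|(B_{jl}+\Lambda_jv_j)(I-Q)\|_F\le C\gamma/t$. Hence $\|B+\Lambda\widetilde T\|_{\max}\le C\nu$. Finally, $B-\widetilde B=B+\Lambda\widetilde T+(\widetilde\Lambda-\Lambda)\widetilde T$, and the last term has norm at most $Cm$. This proves (B.8).

### B.11 Lemma 5 and its Proof

**Lemma 5** *Suppose that Conditions 1–2 hold, and let $\zeta\in(0,1)$. There is $c>0$, depending only on $\zeta,d,\kappa,\omega$, with the following property. If $\epsilon>0$, $\|N\|_{\max}\le\epsilon$, $\gamma\le c$ and $\epsilon\{1+\theta(\gamma)\}\le c\gamma$, then (B.7) holds and*
$$\max\big\{\|\widetilde B-B\|_{\max},\ \|B+\Lambda\widetilde T\|_{\max},\ \|\gamma^{-1}(X-N)_{E^c}-\mathcal AZ\|_{\max}\big\}\le\zeta.\tag{B.11}$$

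**Proof.** We remove the hypothesis $\rho\le r$ of Lemma 4 by continuation from an exactly solvable problem on the range of $\Pi$. Here $o(1)$ denotes quantities that tend to zero with $\epsilon$, at a rate depending only on $d,\kappa,\omega$.

*Step 1.* Put $\Lambda^0=\Pi\Lambda\Pi$, which is positive definite on the range of $\Pi$. Since $(I-\Pi)\Lambda=(I-\Pi)(K-S)(I-B)^*$, both $(I-\Pi)\Lambda$ and $\Lambda^0-\Lambda$ have norm $\|\cdot\|_{\max}$ at most $C\epsilon$.

Let $P$ be the spectral projection of $\Lambda$ on $(\epsilon,\infty)$, and put $T^0=-\Lambda^{-1}PBP$. This matrix is supported on $E$, and is self-adjoint because $B\Lambda=\Lambda B^*$. We have $\|B+\Lambda T^0\|_{\max}\le2\omega(\epsilon)$. By (2), $\epsilon\|T^0\|_{\max}\le2\epsilon\theta(\epsilon)=o(1)$. Moreover,
$$\|(B+\Lambda T^0)\Lambda\|_{\max}=\|(I-P)\Lambda B^*+PB\Lambda(I-P)\|_{\max}\le2\kappa\epsilon.$$

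*Step 2.* For every $\Lambda'$ on the segment from $\Lambda$ to $\Lambda^0$, Step 1 gives $\|B+\Lambda'T^0\|_{\max}=o(1)$. Hence $\|(I+\Lambda'T^0)^{-1}\|_\infty\le2\kappa$ for small $c$. The self-adjoint operator $I+\Lambda'^{1/2}T^0\Lambda'^{1/2}$ is then invertible along the segment. At $\Lambda'=\Lambda$ it equals
$$(I-P)+\Lambda^{-1/2}P(I-B)\Lambda P\Lambda^{-1/2}\succeq0,$$
so it is positive definite throughout.

Thus $\Theta^0=(\Lambda^0)^{-1}+\Pi T^0\Pi$ is positive definite on the range of $\Pi$. Its inverse $W^0$ satisfies
$$(I-B)(W^0-K)(I+T^0\Lambda^0)=\Lambda^0-\Lambda-(B+\Lambda T^0)\Lambda^0.$$
By Step 1, $\|W^0-K\|_{\max}\le C\epsilon$.

Put $B^0=-\Lambda^0T^0\Pi$. Then $(I-B^0)W^0=\Lambda^0$. Since $\|B(I-\Pi)\|_{\max}\le\omega(C\epsilon)$, we have $\|B^0-B\|_{\max}=o(1)$. By Neumann series, $(W^0,B^0,\Lambda^0)$ is a reference triple for small $c$.

*Step 3.* For fixed $t$ and small $c$, both this triple and $(K,B,\Lambda)$ satisfy the projection hypothesis of Lemma 4 with $w=\omega(3t)+o(1)$. In the two applications below, $\nu$ can therefore be made as small as we like by choosing first $t$ and then $c$.

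First, take the input $W^0$ and the triple $(W^0,B^0,\Lambda^0)$, so that the noise is zero. Raise the penalty from $0$ to $\gamma$. At penalty zero the restricted solution is $\Theta^0$, and $\widetilde B=B^0$. The solution is continuous, and (B.8) shows that $\|\widetilde B-B^0\|_{\max}\le r$ implies $\|\widetilde B-B^0\|_{\max}\le r/2$. The latter bound thus holds along the whole path. At its end, $\|\widetilde B-B\|_{\max}<r$.

Second, keep the penalty $\gamma$ and move the input linearly from $W^0$ to $S$, using the triple $(K,B,\Lambda)$. The noise is at most $C\epsilon$ throughout. The same argument keeps $\rho<r$, so Lemma 4 applies at the input $S$. Then (B.7) holds, and (B.7) and (B.8) give (B.11) once $\nu$ is small enough. This completes the proof.
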